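# Uniqueness of Equilibrium in Witsenhausen's Problem: The Exact Threshold for a Highly Volatile State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Witsenhausen's problem, with control weight $k^2$ and state variance $\sigma^2$, as a game between a leader and a follower who sees the leader's action in Gaussian noise. The game always has a linear equilibrium. For all $\sigma$ above an absolute constant, we determine exactly when it has no other. In this regime the equilibrium is unique among all measurable strategies if and only if $k\ge k_\sigma$, where $k_\sigma=2-\frac1{2\sigma^2}+O(\sigma^{-4})$ is the threshold for linear optimality found by Lu and Li. For such $\sigma$ and $k$, person-by-person optimality therefore implies global optimality, and best response iteration converges to the optimum from every initial strategy. Some restriction on $\sigma$ is necessary: for $\sigma\le\frac12$ and $k\le\frac1{100}$ the linear strategies are optimal, and yet a nonlinear equilibrium exists.

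## I. Introduction

Witsenhausen [1] showed that two controllers with linear dynamics, Gaussian noise and a common quadratic cost may do best with nonlinear strategies. His example also breaks a second principle of team theory. In a static quadratic Gaussian team, strategies that no member can improve alone are unique and globally optimal [2]. In Witsenhausen's problem, the best linear strategies are best responses to each other even when they are far from optimal.

Much has since been learned about the optimum. Quantization can beat linear control by an unbounded factor [3], and the better of the two is always within a constant factor of optimal [4]. Optimal transport gives regularity properties of the optimal strategy [5]. Lu and Li [6] recently found an explicit curve $k_\sigma$ such that linear control is optimal exactly when $k\ge k_\sigma$. Below this curve the optimal strategy has no closed form [7]. At the benchmark parameters its cost has been certified to high accuracy [8].

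Less is known about the set of all person-by-person optimal strategies, which are the equilibria of the associated game. This set matters for computation, since numerical methods such as [9], [10] search for equilibria. It also matters for signaling models, whose predictions are usually read off a linear equilibrium. Ajorlou and Jadbabaie [11] formulated the problem as a leader-follower game. They constructed equilibria close to optimal quantizers when $\sigma$ is large and $k$ is of order $1/\sigma$. Their work raises the question of how far nonlinear equilibria persist as $k$ grows.

A comparison of costs, such as the one in [6], cannot answer this question, because an equilibrium may cost more than the optimum. Uniqueness of equilibrium has only recently been proved for Kyle's model of insider trading [12], a Gaussian signaling game with different payoffs. We know of no earlier theorem of this kind for Witsenhausen's problem.

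In this paper we answer the question for a highly volatile state. For all $\sigma$ above an absolute constant, a nonlinear equilibrium exists if and only if $k<k_\sigma$. Existence below the curve follows from [1] and [6]. Our contribution is uniqueness on and above the curve, with no assumption of continuity, symmetry or integrability on the strategies. As a consequence, best response iteration converges globally there. We also show that the thresholds for optimality and for uniqueness differ when $\sigma$ is small.

The main idea is to test an equilibrium against dilations of the state and of the action, in the spirit of Pohozaev's identity [13]. This gives an exact formula for the leader's cost in excess of the linear equilibrium, *weighted by the squared state*. We bound the same quantity from below, one state at a time. The two results together show that most of any mean square deviation from linearity must come from states of moderate size. For those states the prior is nearly flat, and a contraction argument shows that the follower's error is at most about the noise variance. The leader's first order condition then allows only a smaller deviation than the one we started with. Hence the deviation is zero.

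The key difficulty lies in the tails. At $k=k_\sigma$, moving rare states a long distance is profitable up to a vanishing relative error, so the lower bound cannot lose any constant factor. We obtain it from a pointwise version of the sharp inequality in [6, Lemma 5], with a remainder that grows linearly in the size of a large move. That inequality draws on [14]. Our exponential change of measure is related to the dual form of transport inequalities in [15].

## II. Model

The leader observes $X\sim N(0,\sigma^2)$ and takes an action $V=f(X)$. The follower observes $Y=V+Z$, where $Z\sim N(0,1)$ is independent of the state and the action, and responds with $g(Y)$. The leader's loss is $k^2(V-X)^2+(V-g(Y))^2$, with $k>0$, and the follower's loss is $(V-g(Y))^2$. This is the game of [11], in which the leader's weight $r_L$ on the state satisfies $k^2=r_L/(1-r_L)$. Witsenhausen's cost is
$$F(f,g)=\mathbb E\big[k^2(V-X)^2+(V-g(Y))^2\big].$$

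Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The observation has the positive density $p(y)=\mathbb E\,\phi(y-V)$. Bayes' rule therefore determines the follower's best response at every $y$:
$$g_f(y)=\mathbb E[V\mid Y=y]=\frac{\mathbb E[V\phi(y-V)]}{p(y)}.\tag{1}$$
Against $g$, a leader who observes $x$ solves
$$Q(x)=\min_w\big\{k^2(w-x)^2+J(w)\big\},\qquad J(w)=\mathbb E\big(w-g(w+Z)\big)^2.\tag{2}$$
A (perfect Bayesian) *equilibrium* is a pair $(f,g)$ such that $f$ is measurable, $g=g_f$, and $f(x)$ attains the minimum in (2) for almost every $x$. We identify strategies that agree almost everywhere. Allowing the leader to randomize adds no equilibria, by Lemma 3 below. A minimizer of $F$ always exists [1, Theorem 1], and every minimizer is an equilibrium.

For $\lambda\in(0,1)$, write
$$\tau=\lambda\sigma,\quad S=1+\tau^2,\quad \mu=\frac{\tau^2}{S},\quad \rho=\sqrt\mu,\quad K=k^2+\frac1{S^2},\quad K_*=(1+\rho)^2 .$$
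The pair $f(x)=\lambda x$, $g(y)=\mu y$ is an equilibrium exactly when $\lambda=k^2/K$, that is, when
$$k^2(1-\lambda)=\frac{\lambda}{(1+\lambda^2\sigma^2)^2}.\tag{3}$$
This equation always has a root in $(0,1)$.

## III. Nonlinear Equilibria

Set $k_\sigma=0$ for $\sigma\le\frac12$. For $\sigma>\frac12$, set
$$k_\sigma=(2-q)\sqrt{1-q^2},\qquad\text{where } q\in(0,1) \text{ solves } \sigma^2q(2-q)(1+q)^2=1 .$$
Then $k_\sigma<2$, and $k_\sigma=2-\frac1{2\sigma^2}+O(\sigma^{-4})$ as $\sigma\to\infty$. We use the following known result.

**Lemma 1** (Lu and Li [6, Theorem 1 and Section 4]). *If $k\ge k_\sigma$, then (3) has exactly one root in $(0,1)$. This root satisfies $K\ge K_*$, and the corresponding linear pair is the unique minimizer of $F$. If $k<k_\sigma$, then no minimizer of $F$ is affine.*

Our main result says that, for large $\sigma$, the same curve governs the whole set of equilibria.

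**Theorem 1.** *There is an absolute constant $\sigma_0$ such that the following hold for every $\sigma\ge\sigma_0$.*

*i) If $k\ge k_\sigma$, the game has exactly one equilibrium, namely the linear pair given by (3).*

*ii) If $k<k_\sigma$, the game has both a linear and a nonlinear equilibrium.*

*Proof.* See the appendix. ∎

In the notation of [11], and for $\sigma\ge\sigma_0$, the equilibrium is unique whenever $r_L\ge\frac45$. For each fixed $r_L<\frac45$, nonlinear equilibria exist once $\sigma$ is large enough.

The next theorem gives bounds that hold at every variance.

**Theorem 2.** *There is an absolute constant $k_0$ such that the following hold for every $\sigma>0$.*

*i) If $k\ge k_0$, the game has exactly one equilibrium.*

*ii) If $k\le\frac1{100}$, the game has a nonlinear equilibrium.*

*Proof.* See the appendix. ∎

For $\sigma\le\frac12$, the linear pair is optimal for every $k$. Part ii) therefore shows that Theorem 1 is false without a lower bound on $\sigma$. In particular, uniqueness of the equilibrium does not follow from uniqueness and linearity of the optimum.

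## IV. Global Minima and Convergence Guarantees

Given a measurable $f_0:\mathbb R\to\mathbb R$, the *best response iteration* sets $g_n=g_{f_n}$ and takes $f_{n+1}(x)$ to be any minimizer in (2) against $g_n$. The following lemma adapts the compactness argument of [1] and [11].

**Lemma 2.** *For any $k,\sigma>0$ and any $f_0$, the costs $F(f_n,g_n)$ are nonincreasing, and they are finite for $n\ge1$. Every subsequence has a further subsequence along which $(f_n,g_n)$ converges pointwise to an equilibrium $(f,g)$, and $F(f_n,g_n)\to F(f,g)$.*

*Proof.* See the appendix. ∎

With Theorem 1, this tells us exactly when unilateral improvements suffice to solve Witsenhausen's problem for a highly volatile state.

**Theorem 3.** *For $\sigma\ge\sigma_0$, the following are equivalent.*

*i) $k\ge k_\sigma$.*

*ii) Every equilibrium minimizes $F$.*

*iii) For every $f_0$, the costs of the best response iterates converge to $\min F$.*

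*When these hold, $f_n(x)\to\lambda x$ and $g_n(y)\to\mu y$ locally uniformly. Moreover, the global minimum is then the only local minimum of $f\mapsto F(f,g_f)$ in the norm $(\mathbb E f(X)^2)^{1/2}$.*

*Proof.* See the appendix. ∎

## V. Best Response Analysis

This section contains the estimates behind Theorem 1. The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $\|\cdot\|$ is the $L^2$ norm of a random variable. We write $o(1)$ for a quantity that tends to zero as $\sigma\to\infty$, uniformly in $k$, in the equilibrium, and in all other variables within their stated ranges.

We begin with standard properties of best responses (see [1], [5]; for the first bound in (4), see [16]). Let $\xi=p'/p$.

**Lemma 3.** *Let $V$ have any distribution, and let $g$ be given by (1).*

*i) We have $g(y)=y+\xi(y)$, $g'(y)=\operatorname{Var}(V\mid Y=y)$, and*
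$$\xi(y)^2+g'(y)\le-2\ln\big(\sqrt{2\pi}\,p(y)\big),\qquad \xi(y)^2\le2\ln\frac{p(y+\xi(y))}{p(y)}.\tag{4}$$
*If $\mathbb P(|V|\le B)\ge\frac12$, then $\xi(y)^2+g'(y)\le2\ln2+(|y|+B)^2$.*

*ii) With $g$, $g'$ and $\xi$ evaluated at $w+Z$,*
$$J'(w)=2\,\mathbb E\big[(w-g)(1-g')\big]=\mathbb E\big[2(Z^2-1)\xi+Z\xi^2\big].\tag{5}$$

*iii) The minimum in (2) is attained, and the minimizer is unique for all but countably many $x$. The function $\sqrt Q$ is $k$-Lipschitz. Every selection $\tilde f$ of minimizers is nondecreasing, satisfies $Q'(x)=2k^2(x-\tilde f(x))$ almost everywhere, and obeys*
$$k|\tilde f(x)-x|\le\sqrt{Q(x)}\le1+\|\xi(x+Z)\|.\tag{6}$$

*Proof.* See the appendix. ∎

In an equilibrium we may thus assume that $f(x)$ is a minimizer for every $x$. The functions $f$ and $g$ grow at most linearly, while $g'$, $Q$ and $|\ln p|$ grow at most quadratically. These bounds justify the Gaussian integrations by parts below.

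We next make the growth bounds uniform over all equilibria.

**Lemma 4.** *If $k\ge\frac32$ and $\sigma\ge2$, then in every equilibrium and for every $x$,*
$$Q(x)+\xi(x)^2\le C\Big(\ln\sigma+\frac{x^2}{\sigma^2}\Big).$$

*Proof.* See the appendix. ∎

Where the prior is nearly flat, this bound can be improved repeatedly, until the leader's loss is at most about the noise variance.

**Lemma 5.** *If $k\ge1.99$, then in every equilibrium $Q(x)\le1+o(1)$ for $|x|\le\sigma\sqrt{\ln\sigma}$.*

*Proof.* See the appendix. ∎

We now compare an equilibrium $(f,g)$ with a linear one. Fix a root $\lambda$ of (3), and put
$$G=X/\sigma,\qquad A=\lambda X=\tau G,\qquad U=V-A,\qquad Y_0=A+Z,$$
$$r(y)=g(y)-\mu y=\xi(y)+y/S .$$
Thus $U$ and $r$ are the two players' deviations from the linear pair. We measure them by
$$W^2=\mathbb E\,U^2,\qquad I=\mathbb E\,r(Y)^2,\qquad H=\mathbb E\,r'(Y)^2,\qquad \Delta=\mathbb E\,V^2-\tau^2 .$$
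Our goal is to show that $W=0$.

Since $1-\mu=1/S$ and $\lambda=k^2/K$, completing the square gives
$$k^2(w-x)^2+J(w)=K(w-\lambda x)^2-\psi(w)+k^2(1-\lambda)x^2+\mu^2,$$
where
$$\psi(w)=\mathbb E\big[2r(w+Z)(w/S-\mu Z)-r(w+Z)^2\big].$$
The leader's loss in excess of her loss in the linear equilibrium is therefore $v(A)$, where
$$v(a)=\min_w\big\{K(w-a)^2-\psi(w)\big\},\qquad v(A)=KU^2-\psi(V).\tag{7}$$

**Lemma 6.** *In every equilibrium, $\mathbb E\,\psi(V)=I$, and*
$$KU=\mathbb E\big[(V-g(Y))\,r'(Y)+r(Y)/S\;\big|\;X\big],\tag{8}$$
$$(K-4\mu/S^2)\,\Delta=2H-2(2\mu-1)I-KW^2,\tag{9}$$
$$\mathbb E\big[G^2v(A)\big]=3KW^2+(4\mu-3)I-2H-4\mu\Delta/S^2.\tag{10}$$

*Proof.* See the appendix. ∎

Equation (10) is the dilation identity. Two of its features matter: the weight $G^2$ appears only on the left, and $H$ enters with a negative sign.

To bound the left side of (10) from below, set
$$s=\frac{\rho}{1+\rho},\qquad \beta=\frac1{2\rho(1+\rho)},$$
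$$M(a,y)=\exp\Big(\frac{s\,r(y)(a-\mu y)-\frac12s^2r(y)^2}{\mu}\Big),\qquad m(a)=\mathbb E\,M(a,a+Z).$$
Also let $\omega(u)=\min\{u^2,|u|\}$.

**Lemma 7.** *The function $m$ is the density of the law of $A+s\,r(Y_0)$ with respect to the law of $A$. For all real $a$ and $u$,*
$$\beta\big[K_*u^2-\psi(a+u)\big]\ge1-m(a)+c\,\omega(u).\tag{11}$$

*Proof.* See the appendix. ∎

Taking $(a,u)=(A,U)$ and using $\mathbb E\,m(A)=1$, we recover the inequality of [6]:
$$I\le K_*W^2\le4W^2.\tag{12}$$
Since (11) holds at each state, we may also multiply it by $G^2$ before taking expectations. The term $1-m$ then no longer averages to zero, but the resulting loss is small.

**Lemma 8.** *If $\tau\ge1$, then*
$$\mathbb E\big[G^2(m(A)-1)\big]\le\frac CS\big(W^2\ln S+|\Delta|\big).$$

*Proof.* See the appendix. ∎

The proof of Theorem 1 combines (10) with Lemmas 7 and 8 to control both $H$ and the contribution of the tails to $W^2$. Equation (8) and Lemma 5 then control the rest of $W^2$.

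## VI. Conclusions

We determined when Witsenhausen's leader-follower game has a unique equilibrium, provided the state is sufficiently volatile. In that regime nonlinear equilibria exist exactly when linear control is suboptimal. Otherwise the linear pair attracts best response iteration from every initial strategy. For small variances, nonlinear equilibria can coexist with a linear optimum. We have not computed $\sigma_0$ or $k_0$, and our results do not locate the boundary of the uniqueness region for $\sigma<\sigma_0$.

## Appendix

### Proof of Lemma 3

i) The formulas for $g$ and $g'$ follow by differentiating $p$ and (1). The first bound in (4) is Jensen's inequality, applied to
$$\mathbb E\big[e^{(V-y)^2/2}\mid Y=y\big]=\frac1{\sqrt{2\pi}\,p(y)},\qquad \mathbb E\big[(V-y)^2\mid Y=y\big]=\xi(y)^2+g'(y).$$
Since $(\ln p)''=g'-1\ge-1$, we have $\ln p(y+t)\ge\ln p(y)+t\xi(y)-t^2/2$. The choice $t=\xi(y)$ gives the second bound. The last claim follows from $p(y)\ge\frac12\phi(|y|+B)$.

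ii) By i), we may differentiate under the integral in both expressions
$$J(w)=\mathbb E\big(w-g(w+Z)\big)^2=\int\big(y-w+\xi(y)\big)^2\phi(y-w)\,dy .$$
They give the two formulas in (5).

iii) The minimum is attained because $J$ is continuous and nonnegative. Suppose $w$ and $w'$ are minimizers at $x$ and $x'$. Adding their optimality inequalities gives $(w'-w)(x'-x)\ge0$. This proves monotonicity, and also uniqueness outside a countable set.

The function $\sqrt Q$ is an infimum of the $k$-Lipschitz functions $x\mapsto(k^2(w-x)^2+J(w))^{1/2}$, so it is $k$-Lipschitz. The function $x'\mapsto k^2(\tilde f(x)-x')^2+J(\tilde f(x))-Q(x')$ is nonnegative and vanishes at $x'=x$. This gives the formula for $Q'$ wherever $Q$ is differentiable. Finally, (6) follows from $J\ge0$ and $Q(x)\le J(x)=\|Z+\xi(x+Z)\|^2$. ∎

### Proof of Lemma 4

Fix $x$. Let $\kappa=\sqrt{Q(x)}$, and define $D\ge0$ by
$$D^2=-2\ln\mathbb P(|X-x|\le1).$$
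Then $D^2\le C(\ln\sigma+x^2/\sigma^2)$.

If $|x'-x|\le1$, then (6) and the Lipschitz property of $\sqrt Q$ give $|f(x')-x|\le\kappa/k+2$. Hence, for every $z$,
$$p(x+z)\ge e^{-D^2/2}\,\phi\big(|z|+\kappa/k+2\big).$$
By (4),
$$|\xi(x+z)|\le D+|z|+\kappa/k+2.\tag{13}$$
Substituting in (6) gives $\kappa\le D+4+\kappa/k$, so $\kappa\le3(D+4)$. Taking $z=0$ in (13) now bounds $\xi(x)$. ∎

### Proof of Lemma 5

Let $L=\ln\sigma$. By Lemma 4 and (6), there is an absolute constant $C_1$ such that $|f(x)-x|$ and $|\xi(x)|$ are at most $C_1\sqrt L$ for $|x|\le3\sigma\sqrt L$.

Suppose that $|x_0|\le2\sigma\sqrt L$, that $0\le\eta\le C_1\sqrt L$, and that $|f(x)-x|\le\eta$ on the window $[x_0-L,x_0+L]$. We claim that
$$|f(x_0)-x_0|\le0.95\,\eta+o(1),\qquad \sqrt{Q(x_0)}\le1+2.5\,\eta+o(1).\tag{14}$$

*Comparison with a flat prior.* Let $\hat f(x)=f(x)$ on the window and $\hat f(x)=x$ elsewhere. Put $\hat p(y)=\int\phi(y-\hat f(x))\,dx$. The integrand lies between $\phi(|y-x|+\eta)$ and $\phi((|y-x|-\eta)_+)$. We have
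$$\int\phi(|z|+\eta)\,dz=2\Phi(-\eta)=\mathbb E\,e^{-\eta|Z|-\eta^2/2},\qquad \mathbb E|Z|=2\phi(0)<0.8 .$$
Using Jensen's inequality for the exponential bound, we obtain
$$\max\big\{1-0.8\eta,\;e^{-0.8\eta-\eta^2/2}\big\}\le\hat p(y)\le1+0.8\eta.\tag{15}$$
Moreover,
$$\hat p'(y)=\int\big[\phi'(y-\hat f(x))-\phi'(y-x)\big]dx=-\int\phi''(y-w)\,\big[n_+(w)-n_-(w)\big]\,dw,$$
where $n_+(w)$ and $n_-(w)$ are the Lebesgue measures of $\{x:x<w<\hat f(x)\}$ and $\{x:\hat f(x)<w<x\}$. Both lie in $[0,\eta]$. Since $\int|\phi''|=\mathbb E|Z^2-1|=4\phi(1)<1$, it follows that
$$|\hat p'(y)|\le\eta.\tag{16}$$

Let $\pi_0$ be the density of $X$ at $x_0$, so that $\pi_0\ge c\sigma^{-3}$. On the window, the density of $X$ is $\pi_0(1+O(L^{3/2}/\sigma))$. Let $|y-x_0|\le L/2$. For $x$ outside the window, monotonicity of $f$ gives $|y-f(x)|\ge L/2-\eta\ge L/3$ when $\sigma$ is large. Such $x$ therefore contribute $O(e^{-L^2/20})$ to each of $p(y)$, $p'(y)$, $\hat p(y)$ and $\hat p'(y)$. This is smaller than every power of $1/\sigma$, whereas $\hat p\ge\sigma^{-C}$ by (15). Hence
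$$p(y)=(1+o(1))\,\pi_0\,\hat p(y),\qquad p'(y)=\pi_0\big(\hat p'(y)+o(1)\big)\qquad\text{for }|y-x_0|\le L/2.\tag{17}$$

*The follower's response.* Let $|y-x_0|\le L/4$. For large $\sigma$, (17) applies at both $y$ and $y+\xi(y)$. The second bound in (4), together with (15), gives
$$\xi(y)^2\le\eta^2+3.2\eta+o(1).\tag{18}$$
We also have
$$|\xi(y)|\le2.5\eta+o(1).\tag{19}$$
For $\eta\ge\frac34$ this follows from (18). For $\eta\le\frac34$ it follows from (16) and (17), since then $\hat p\ge0.4$.

*The leader's response.* We evaluate (5) at $w=f(x_0)$ and (6) at $x=x_0$. In both cases the event $|Z|>L/8$ contributes $o(1)$, by Lemma 4. On its complement, (18) and (19) apply. The second claim in (14) follows at once from (6) and (19).

If $\eta\ge3$, then (6) and (18) give
$$k|f(x_0)-x_0|\le1+(\eta+1.6)+o(1)\le1.87\eta+o(1).$$
If $\eta\le3$, we use the first order condition $2k^2(f(x_0)-x_0)=-J'(f(x_0))$. Splitting according to the sign of $Z$ shows that $|\mathbb E[Z\zeta]|\le\phi(0)\sup\zeta$ for any nonnegative random variable $\zeta$. The second formula in (5) therefore gives
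$$k^2|f(x_0)-x_0|\le2.5\eta+0.2(\eta^2+3.2\eta)+o(1)\le3.74\eta+o(1).$$
Both $1.87/1.99$ and $3.74/1.99^2$ are less than $0.95$. This proves (14).

*Iteration.* Let $N=\lceil L\rceil$, and for $0\le j\le N$ let
$$\eta_j=\sup\big\{|f(x)-x|:\ |x|\le2\sigma\sqrt L-jL\big\}.$$
By (14), $\eta_{j+1}\le0.95\eta_j+\varepsilon$, where $\varepsilon=o(1)$ does not depend on $j$. Thus
$$\eta_N\le0.95^NC_1\sqrt L+20\varepsilon=o(1).$$
For large $\sigma$ we have $(N+1)L\le\sigma\sqrt L$. The second claim in (14), with $\eta=\eta_N$, then proves the lemma. ∎

### Proof of Lemma 6

We have $V/S-\mu Z=V-\mu Y$ and $\mathbb E[V-\mu Y\mid Y]=r(Y)$. Hence $\mathbb E\,\psi(V)=2I-I=I$.

By (5), the leader's first order condition is
$$k^2(V-X)+\mathbb E\big[(V-g(Y))(1/S-r'(Y))\mid X\big]=0 .$$
Here $\mathbb E[V-g(Y)\mid X]=V/S-\mathbb E[r(Y)\mid X]$, and $k^2(V-X)+V/S^2=KU$. This proves (8).

Next, $\mathbb E[Yr(Y)]=\mathbb E[Y(V-\mu Y)]=\Delta/S$. Gaussian integration by parts, together with $\mathbb E[Z\mid Y]=Y/S-r(Y)$, gives
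$$\mathbb E\,r'(Y)=\mathbb E[Zr(Y)]=\Delta/S^2-I .$$
Multiply (8) by $V$ and take expectations. Since $\mathbb E[V(V-g(Y))\mid Y]=g'(Y)=\mu+r'(Y)$, we obtain
$$\begin{aligned}K\,\mathbb E[UV]&=\mu\,\mathbb E\,r'(Y)+H+\frac{\mu\,\mathbb E[Yr(Y)]+I}{S}\\&=H+\frac{2\mu\Delta}{S^2}-(2\mu-1)I.\end{aligned}\tag{20}$$
Equation (9) follows, because $\Delta=2\,\mathbb E[UV]-W^2$.

By Lemma 3, $v$ is locally Lipschitz, even at the jumps of $f$, and $v'(A)=-2KU$ almost surely. Gaussian integration by parts gives
$$\mathbb E\big[(G^2-1)v(A)\big]=\mathbb E[Av'(A)]=-2K\,\mathbb E[AU]=2KW^2-2K\,\mathbb E[UV].$$
Adding $\mathbb E\,v(A)=KW^2-I$ and substituting (20) proves (10). ∎

### Proof of Lemma 7

Given $Y_0=y$, the law of $A$ is $N(\mu y,\mu)$. The function $M(\cdot,y)$ is the density of $N(\mu y+s\,r(y),\mu)$ with respect to this law. Thus, for every measurable $\zeta\ge0$,
$$\mathbb E[\zeta(A)m(A)]=\mathbb E[\zeta(A)M(A,Y_0)]=\mathbb E\,\zeta\big(A+s\,r(Y_0)\big).$$
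This proves the first claim. Also, $m(a)$ is finite for every $a$, because $M(a,y)\le e^{(a-\mu y)^2/(2\mu)}$ and $\mu<1$.

Fix $a$ and $u$, and write
$$w=a+u,\qquad b=(1+\rho)u,\qquad t=w/S-b,\qquad R=r(w+Z).$$
Shifting the Gaussian variable by $u$ gives $m(a)=\mathbb E\,e^\Gamma$, where
$$\Gamma=\ln M(a,w+Z)-uZ-u^2/2 .$$
We have $s/\mu=2\beta$, $u=(1-s)b=2\beta\rho b$, and $u^2/2=\beta sb^2$. Also $a-\mu(w+Z)=w/S-\mu Z-u$. Substituting these relations gives
$$\Gamma=\beta\big[2R(t-\mu Z)-2\rho bZ-s(R-b)^2\big].\tag{21}$$
By the definition of $\psi$,
$$\mathbb E\,\Gamma=\beta\big[\psi(w)-b^2+(1-s)\,\mathbb E(R-b)^2\big].$$
Since $b^2=K_*u^2$, we arrive at the identity
$$\beta\big[K_*u^2-\psi(w)\big]=1-m(a)+\mathbb E\Big[\beta(1-s)(R-b)^2+\big(e^\Gamma-1-\Gamma\big)\Big].\tag{22}$$
Both terms inside the last expectation are nonnegative. The event $\{|Z|\ge1,\ tZ\le0\}$ has probability at least $\Phi(-1)$. It suffices to show that, on this event, one of the two terms is at least $c\,\omega(u)$.

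If $(R-b)^2\ge\omega(b)$, the first term is at least $\omega(u)/8$, since $\beta(1-s)\ge\frac18$ and $|b|\ge|u|$.

Otherwise $|R-b|<|b|$, so $R$ has the sign of $b$. On our event, $t-\mu Z$ has the sign of $-Z$. The first two terms in the bracket in (21) therefore have the same sign, and their sum has absolute value at least $2\rho|b|$. The third term has absolute value at most $s|b|\le\rho|b|$. Hence $|\Gamma|\ge\beta\rho|b|=|u|/2$. Since $e^x-1-x\ge c\,\omega(x)$ for all real $x$, we get $e^\Gamma-1-\Gamma\ge c\,\omega(u)$. ∎

### Proof of Lemma 8

Let $p_0$ be the $N(0,S)$ density, and define
$$h=p/p_0,\qquad \ell=\ln h,\qquad \chi=h-1-\ell\ge0,\qquad I_0=\mathbb E\,r(Y_0)^2 .$$
Note that $r=\ell'$. The estimates (23)–(25) below hold for every $\tau>0$.

Since $p(y)=\mathbb E\,\phi(y-A-U)$, we have
$$h(y)=\mathbb E\big[e^{UZ-U^2/2}\mid Y_0=y\big].\tag{23}$$
By Jensen's inequality and the independence of $U$ and $Z$,
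$$\mathbb E\,\chi(Y_0)=-\mathbb E\,\ell(Y_0)\le W^2/2.\tag{24}$$

By (4), $\xi(y)^2\le y^2/S+\ln S-2\ell(y)$. Hence
$$r(y)^2\le2\xi(y)^2+2y^2/S^2\le4y^2/S+2\ln S+4|\ell(y)| .$$
Where $\ell<-5$, we have $\chi\ge4$ and $4|\ell|\le5\chi$. Where $\ell\ge-5$, we have $p_0\le e^5p$. Splitting $I_0$ accordingly, and using (12) and (24), we obtain
$$\begin{aligned}I_0&\le e^5I+\big(5+\tfrac12\ln S\big)\,\mathbb E\,\chi(Y_0)+\frac4S\,\mathbb E\big[Y_0^2;\ \ell(Y_0)<-5\big]\\&\le C(1+\ln S)W^2+\frac4S\,\mathbb E\big[Y_0^2;\ \ell(Y_0)<-5\big].\end{aligned}\tag{25}$$
The last term is at most $\mathbb E[Y_0^2\chi(Y_0)]/S$.

On the other hand, Gaussian integration by parts and the relation $\ell=(h-1)-\chi$ give
$$\mathbb E[Y_0r(Y_0)]=\mathbb E\Big[\ell(Y_0)\Big(\frac{Y_0^2}S-1\Big)\Big]=\frac\Delta S+\mathbb E\,\chi(Y_0)-\frac1S\,\mathbb E\big[Y_0^2\chi(Y_0)\big].$$
The negative term here absorbs the last term in (25). Thus, for $\tau\ge1$,
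$$\mathbb E[Y_0r(Y_0)]+I_0\le C\big(W^2\ln S+|\Delta|\big).$$

Finally, $\tau\ge1$ gives $s^2\le2s\mu\le1$. By the first claim of Lemma 7,
$$\tau^2\,\mathbb E\big[G^2(m(A)-1)\big]=2s\mu\,\mathbb E[Y_0r(Y_0)]+s^2I_0\le2s\mu\big(\mathbb E[Y_0r(Y_0)]+I_0\big).$$
The lemma follows, since $\tau^2\ge S/2$. ∎

### Proof of Theorem 1

For part ii), a linear equilibrium always exists. A minimizer of $F$ is also an equilibrium, and it is nonlinear by Lemma 1.

For part i), let $k\ge k_\sigma$, and let $\sigma$ be large enough that $k_\sigma\ge1.99$. Let $\lambda$ be the root of (3). Then
$$K\ge K_*,\qquad K\ge3.96,\qquad \tau\ge\sigma/2 .$$
Consider any equilibrium, and suppose that $W>0$.

*The weighted inequality.* By (9) and (12), $|\Delta|\le C(H+W^2)$. By (7) and (11),
$$v(A)\ge(K-K_*)U^2+\beta^{-1}\big[1-m(A)+c\,\omega(U)\big],$$
where $1\le\beta^{-1}\le4$. Define
$$T=\mathbb E\Big[G^2\big((K-K_*)U^2+c\,\omega(U)\big)\Big]\ge0 .$$
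Lemma 8 gives
$$\mathbb E[G^2v(A)]\ge T-o(1)(H+W^2),$$
while (10) and (12) give
$$\mathbb E[G^2v(A)]\le(3K+4)W^2-2H+o(1)(H+W^2).$$
Therefore $T+(2-o(1))H\le(3K+4+o(1))W^2$. For large $\sigma$, it follows that
$$T\le5KW^2,\qquad H\le3KW^2.\tag{26}$$

*The tails.* Let $L=\ln\sigma$ and $\mathcal B=\{|G|\le\sqrt L\}$. We have $(1-\lambda)\sigma=\sigma/(KS^2)\le1$. Outside $\mathcal B$, Lemma 4 and (6) thus give
$$|U|\le|f(X)-X|+(1-\lambda)|X|\le C|G| .$$
Hence $G^2\omega(U)\ge c|G|\,U^2$ there. Since $K_*\le4$ and $K\ge K_*$, the integrand of $T$ is at least $cK\sqrt L\,U^2$ outside $\mathcal B$. By (26), $\mathbb E[U^2;\mathcal B^c]\le CW^2/\sqrt L$. Consequently,
$$\|U\mathbf 1_{\mathcal B}\|\ge(1-o(1))\,W.\tag{27}$$

*The center.* On $\mathcal B$, Lemma 5 gives
$$\mathbb E\big[(V-g(Y))^2\mid X\big]=J(V)\le Q(X)\le1+o(1).$$
Apply the conditional Cauchy–Schwarz inequality in (8), and then use (12) and (26). This yields
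$$K\,\|U\mathbf 1_{\mathcal B}\|\le(1+o(1))\sqrt H+\frac{\sqrt I}S\le(1+o(1))\sqrt{3K}\;W.\tag{28}$$

Since $W>0$, (27) and (28) imply $K\le3+o(1)$. All the error terms are uniform in $k$ and in the equilibrium. This contradicts $K\ge3.96$ once $\sigma$ exceeds an absolute constant $\sigma_0$.

Hence $W=0$. So $f(x)=\lambda x$ almost everywhere, and $g(y)=\mu y$ by (1). ∎

### Proof of Lemma 2

By Lemma 3, the functions $f_n$ with $n\ge1$ are nondecreasing and grow at most linearly, so their costs are finite. Since each step is a best response,
$$F(f_{n+1},g_{n+1})\le F(f_{n+1},g_n)\le F(f_n,g_n).$$
Both sequences of costs therefore converge to the same limit $F_\infty$. In particular, $\mathbb E f_n(X)^2$ is bounded for $n\ge1$. By Lemma 3 i) and (6), there is then a constant $B$, independent of $n$, such that $|f_n(x)|+|g_n(x)|\le B(1+|x|)$ for $n\ge2$.

By Helly's theorem, every subsequence has a further subsequence along which $f_n\to f$ and $f_{n+1}\to\tilde f$ pointwise. Bounded convergence in (1) gives $g_n\to g=g_f$ pointwise. By dominated convergence, the corresponding functions $J_n$ converge to $J$ locally uniformly.

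It follows that $\tilde f(x)$ is a minimizer in (2) against $g$ for every $x$. Dominated convergence also gives $F(f,g)=F(\tilde f,g)=F_\infty$. Hence $f(x)$ is a minimizer for almost every $x$, and $(f,g)$ is an equilibrium. ∎

### Proof of Theorem 2

i) By Theorem 1, it suffices to treat $\sigma<\sigma_0$, provided we take $k_0\ge2$. Fix any root of (3) and any equilibrium. We use the notation from the proof of Lemma 8.

The choice $w=a$ in (7) gives $v(A)\le-\psi(A)$. Since $\mathbb E[A-\mu Y_0\mid Y_0]=0$, we have $-\mathbb E\,\psi(A)=I_0$. Hence
$$KW^2\le I+I_0\le4W^2+I_0.\tag{29}$$

We show that $I_0\le CW^2$. Fix $y$ with $\ell(y)<-5$, and condition on $Y_0=y$. The event $|A-\mu y|\le2$ has conditional probability at least $0.95$, and on it
$$|y|/S-2\le|Z|\le|y|+2 .$$
If in addition $|U|\le1/(|y|+3)$, then $e^{UZ-U^2/2}\ge e^{-1}$. By (23) and Markov's inequality, this last inequality holds with conditional probability at most $e^{-4}$. So the event
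$$E_y=\big\{|A-\mu y|\le2,\ |U|>1/(|y|+3)\big\},$$
which depends only on $A$, has conditional probability at least $\frac12$. By Bayes' rule and Chebyshev's inequality,
$$\tfrac12p_0(y)\le\mathbb E\big[\phi(y-A);E_y\big]\le\phi\big((|y|/S-2)_+\big)\,(|y|+3)^2\,W^2 .$$
Multiply by $y^2$ and integrate over $\{\ell<-5\}$. Since $S\le1+\sigma_0^2$, we get $\mathbb E[Y_0^2;\ \ell(Y_0)<-5]\le CW^2$.

Now (25) gives $I_0\le CW^2$. By (29), $W=0$ whenever $k^2>4+C$.

ii) If $\sigma\ge1$, then $q<\frac12$ and $k_\sigma>1$, so a minimizer of $F$ is a nonlinear equilibrium. Let $\sigma<1$. Following the approach of [11], we find a property that best responses preserve.

Start the iteration at the two-point strategy $f_0(x)=5\operatorname{sgn}(x)$, of the type used in [1]. Comparing $g_0$ with $5\operatorname{sgn}(y)$ gives, for every $n$,
$$F(f_n,g_n)\le F(f_0,g_0)\le26k^2+100\,\Phi(-5)<0.0027 .$$
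We show by induction that $f_n$ is odd and $|f_n|\ge1$, almost everywhere.

Suppose this holds for $f_n$. Then $g_n$ is odd. For $y\ge0$, formula (1) expresses $g_n(y)$ as a weighted average of the values $|V|\tanh(y|V|)$, so $g_n(y)\ge\tanh y$. Thus $J_n$ is even. For $0\le w\le1$, the event $Z\le-2$ gives
$$J_n(w)\ge\tanh^2(1)\,\Phi(-2)>0.01 .$$
On the other hand, $\mathbb E\,Q_n(X)\le F(f_n,g_n)$, and $\sqrt{Q_n}$ is $k$-Lipschitz. Hence
$$Q_n(0)\le\big(\sqrt{0.0027}+k\sigma\big)^2<0.004 .$$
By continuity, the right limit $f_{n+1}(0+)$ is a minimizer in (2) at $x=0$. It must therefore lie outside $[-1,1]$.

Since $J_n$ is even and minimizers are almost everywhere unique, $f_{n+1}$ is odd almost everywhere. It is also nondecreasing, so $f_{n+1}(x)\ge f_{n+1}(0+)>1$ for $x>0$. This completes the induction.

By Lemma 2, a subsequence converges to an equilibrium with $|f|\ge1$ almost everywhere. This equilibrium is nonlinear. ∎

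### Proof of Theorem 3

If $k<k_\sigma$, a linear equilibrium is suboptimal by Lemma 1. It is also a fixed point of the iteration. So both ii) and iii) fail.

If $k\ge k_\sigma$, the only equilibrium is the linear pair, which minimizes $F$. This gives ii). By Lemma 2, it also gives iii).

Every subsequential limit of $f_n$ is nondecreasing and equals $\lambda x$ almost everywhere, hence everywhere. So $f_n(x)\to\lambda x$ and $g_n(y)\to\mu y$ pointwise. The convergence is locally uniform, because the functions are monotone and their limits are continuous.

Finally, suppose that $\mathbb E f(X)^2<\infty$ and that $(f,g_f)$ is not an equilibrium. Then $f(x)$ fails to attain the minimum in (2) on a set of positive probability. Replace $f$ by a best response on a subset of small positive probability. This strictly lowers the cost against $g_f$, and updating the follower's strategy cannot raise it. Since the best response is square integrable, the change in $f$ can be made arbitrarily small in $L^2$. Every local minimum is therefore an equilibrium, and so it is the global minimum. ∎
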